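\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newenvironment{myproof}{\noindent\emph{Proof:} }{\hfill$\blacksquare$\par\smallskip}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
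\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}

\title{Vertex Connectivity and the Exact Limit of\\ Blind Demixing on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffused graph signal is the response of a graph filter to a sparse input. Blind demixing seeks the filters and the inputs of $R$ such signals from one observation of their sum. The existing guarantee assumes known supports and a randomized surrogate of the graph, and it leaves open which topologies make the problem well posed. We answer this question for generically weighted graphs and inputs with disjoint, unknown supports. Consider $N$ nodes, filters with $L$ taps and $s$ seeding nodes in total. If the graph is $(R+1)$-vertex-connected then, wherever the seeds are placed, almost every mixture has a unique decomposition if and only if $s+R(L-1)<N$. One equation beyond the number of unknowns is thus necessary and sufficient. The topological condition is also exact: on every graph with $N>3R$ that is not $(R+1)$-connected, some placement below the same threshold is ambiguous. The guarantee is stable under small noise, extends to several graphs and to partial observations, and holds when all the signals share one graph, with no orthogonality between the filters.
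\end{abstract}

\section{Introduction}

Many datasets record the state of a network after some quantity has spread from a few of its nodes. Graph signal processing (GSP) describes the spreading by a graph filter, that is, a polynomial in a matrix supported on the edges of the network \cite{sandryhaila}. When several processes run at once, a snapshot shows only their sum. One then wants to know where each process started and how it spread.

Iglesias Garcia, Segarra and Marques \cite{source} formulated this \emph{blind demixing} problem and proposed a convex relaxation. Their theorem assumes that the supports of the inputs are known, and it replaces each graph Fourier matrix by a matrix with independently resampled rows. Signals that share a graph are treated as a degenerate case and are separated under orthogonality of both the inputs and the filters. Their paper ends by asking how the topology of the graphs relates to recovery, and it singles out very similar graphs for further study. Behind these issues lies a question that precedes the choice of an algorithm: \emph{on which graphs, and up to which sparsity and filter length, does the mixture determine its components?}

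\medskip\noindent\textbf{Contributions.} We show that the answer is given by vertex connectivity and a parameter count. A mixture of $R$ signals with $L$-tap filters and $s$ seeding nodes has
\begin{equation}\label{E:D}
D:=s+R(L-1)
\end{equation}
degrees of freedom. For generic weights and disjoint unknown supports, Theorem~\ref{T:main} establishes the following.
\begin{itemize}
\item On an $(R+1)$-connected graph with $N>D$ nodes, the supports, amplitudes and filters of almost every mixture are uniquely and stably determined. This holds for every placement of the seeds.
\item The conclusion fails if $N\le D$.
\item If $N>3R$ and the graph is not $(R+1)$-connected, the conclusion fails for some placement with $D<N$.
\end{itemize}
The connectivity required depends on neither $s$ nor $L$. In particular, both can be proportional to $N$ on a graph of bounded degree. Theorem~\ref{T:escape} gives a more general sufficient condition, which allows graphs with no common edges.

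\medskip\noindent\textbf{Target applications.} The results apply to the separation of competing opinions, concurrent outbreaks or overlapping heat sources from one snapshot. Vertex connectivity is computable in polynomial time, so well-posedness can be checked before any data are collected. For sensor placement, it suffices to observe an $(R+1)$-connected subnetwork that contains the seeds and has more than $D$ nodes.

\medskip\noindent\textbf{Related work.} The closest works are \cite{source} and its single-signal predecessor \cite{segarra}, whose guarantee also uses resampled rows. Results for the actual graph have used many outputs of one filter \cite{ye}, or several filtered versions of one input \cite{zhu}. Outside GSP, demixing has been analyzed for Gaussian encoders \cite{ling}. Optimal identifiability bounds for one convolution are known for generic dense bases \cite{li,kech}. They do not apply here, because the inputs are sparse in the node basis and the graph may have only $O(N)$ weights. General results on secant varieties and joins \cite{massarenti,blomenhofer} need room for additional summands, together with nondefectivity or symmetry hypotheses.

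Our proofs draw on three earlier ideas. Node-disjoint paths certify generic ranks of transfer matrices \cite{woude,hendrickx}, although rank conditions alone need not give global uniqueness \cite{hansson}. Comparing two generic solutions to first order is a method of rigidity theory \cite{connelly}, where $(d+1)$-connectivity is necessary for global rigidity in dimension $d$ \cite{hendrickson}. Finally, our main tool, Lemma~\ref{L:footprint}, is a finiteness statement in the spirit of Friedland's theorem that only finitely many diagonals give a matrix a prescribed spectrum \cite{friedland}.

\medskip\noindent\textbf{Paper outline.} Section~\ref{S:fund} expresses graph filtering as polynomial division, and Section~\ref{S:problem} states the problem. Section~\ref{S:main} contains the theorems, which Section~\ref{S:single} specializes to one graph. Section~\ref{S:examples} gives examples. The theorems are proved in the Appendix.\footnote{\textbf{Notational conventions:} $\be_u$ is the $u$th canonical vector, $\by_\cM$ is the restriction of $\by$ to the index set $\cM$, and $\|\bx\|_0$ counts the nonzero entries of $\bx$. A graph is $k$-connected if it has more than $k$ nodes and stays connected after any $k-1$ or fewer are removed. A path may consist of one node. The field generated by a list of numbers over a field $\KK$ is written $\KK(\cdot)$.}

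\section{Graph Filtering Preliminaries}\label{S:fund}

Let $\cG$ be an undirected graph on the node set $\cN=\{1,\dots,N\}$. A graph signal is a vector in $\RR^N$.

\subsection{Shifts and filters}
A \emph{graph-shift operator} (GSO) of $\cG$ is a real symmetric matrix $\bS$ whose off-diagonal entries vanish outside the edges of $\cG$. Its \emph{free entries} are the $N$ diagonal entries and one weight per edge. A vector of taps $\bh\in\RR^L$ defines the polynomial $h(z)=\sum_{l=0}^{L-1}[\bh]_lz^l$ and the graph filter $h(\bS)$.

\subsection{Polynomial representation}
Let $\bq(z)=\sum_{l<L}\bq^{(l)}z^l$ be a vector of $N$ polynomials. There are a unique polynomial vector $\bg$ and a unique constant vector $\bdel$ such that
\begin{equation}\label{E:division}
\bq=(z\bI-\bS)\,\bg+\bdel .
\end{equation}
Indeed, comparing coefficients gives
\[
\bg=\sum_{j<l<L}z^j\,\bS^{\,l-1-j}\bq^{(l)},\qquad
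\bdel=\sum_{l<L}\bS^l\bq^{(l)} .
\]
We call $\bg$ the \emph{quotient} and $\bdel$ the \emph{remainder}. The quotient has degree at most $L-2$. For $\bq=\bx\,h(z)$, the remainder is the filter output $h(\bS)\bx$. The advantage of \eqref{E:division} is that each of its rows involves only one node and its neighbors, however long the filter is.

\section{Blind Demixing with Unknown Supports}\label{S:problem}

Consider graphs $\cG_1,\dots,\cG_K$ on $\cN$ with known GSOs $\bS_1,\dots,\bS_K$. Source $i\in\{1,\dots,R\}$ diffuses on a known graph $a(i)$, and the mixture is
\begin{equation}\label{E:model}
\by=\sum_{i=1}^R h_i(\bS_{a(i)})\,\bx_i ,
\end{equation}
where each filter has $L\ge2$ taps. The multiple-graph and single-graph models of \cite{source} are the cases $K=R$ and $K=1$. Let $\Omega_i$ be the support of $\bx_i$, and set
\[
s=\sum_i|\Omega_i|,\qquad \Omega^{(a)}=\bigcup_{i:\,a(i)=a}\Omega_i .
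\]
We call $(\Omega_1,\dots,\Omega_R)$ the \emph{placement}. The mixture is observed on a set $\cM\subseteq\cN$ of $M$ nodes, and the task is
\begin{align}\label{E:problem}
\text{find}\quad&\{\bx_i'\in\RR^N,\ \bh_i'\in\RR^L\}_{i=1}^R\nonumber\\
\text{s. to}\quad&\by'_\cM=\by_\cM,\qquad \textstyle\sum_i\|\bx_i'\|_0\le s,
\end{align}
where $\by'$ is the mixture generated by the primed variables. The supports of the $\bx_i'$ are free. They may overlap, and they may contain unobserved nodes.

At best one can recover the matrices $\bZ_i=\bx_i\bh_i^\top$, up to a permutation of sources that share a graph. We say that the solution of \eqref{E:problem} is \emph{unique} if every solution yields the true $\bZ_i$ up to such a permutation. In that case the truth is the only sparsest explanation of the data, so $s$ need not be known. It is also the only solution under the individual budgets $\|\bx_i'\|_0\le|\Omega_i|$ used in \cite{source}.

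A placement is \emph{identifiable} if the solution is unique for Lebesgue-almost all free entries, amplitudes and taps.

\section{Exact Blind Demixing Via Vertex Connectivity}\label{S:main}

\subsection{Assumptions and scope}

\noindent\textbf{Assumption 1 (AS1)} The true supports $\Omega_i$ are nonempty, pairwise disjoint and contained in $\cM$.

\noindent\textbf{Assumption 2 (AS2)} The free entries of $\bS_1,\dots,\bS_K$, the nonzero entries of the $\bx_i$ and the taps of the $\bh_i$ are algebraically independent over $\QQ$.

\noindent\textbf{Assumption 3 (AS3)} Some $(R+1)$-connected graph $\cH$ with node set $\cM$ is a subgraph of every $\cG_a$.

All placements below satisfy (AS1). Some restriction on overlaps is needed, because two sources with the same graph and the same support can be remixed by any invertible $2\times2$ matrix. Assumption (AS2) excludes a countable union of hypersurfaces, so it holds almost surely under any joint density. It is the usual setting of structural results on networks. Section~\ref{S:examples} shows that neither arbitrary weights nor arbitrary signals can be allowed. For one fully observed graph, (AS3) says that the graph is $(R+1)$-connected.

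\subsection{Main result}

\begin{theorem}\label{T:main}
Let $D=s+R(L-1)$.

(a) Under (AS1)--(AS3), if $D<M$ then the solution of \eqref{E:problem} is unique. Moreover, there are constants $C,\epsilon_0>0$, depending on the instance, with the following property. Whenever $\sum_i\|\bx_i'\|_0\le s$ and $\|\by'_\cM-\by_\cM\|\le\epsilon_0$, we have, after permuting sources that share a graph,
\begin{equation}\label{E:stable}
\sum_{i=1}^R\big\|\bx_i'\bh_i'^{\top}-\bZ_i\big\|_{\rm F}\le C\,\|\by'_\cM-\by_\cM\|.
\end{equation}

(b) Under (AS1) and (AS3), if $D\ge M$ then the placement is not identifiable.

(c) Suppose that $\cM=\cN$, that $N>3R$, and that all the $\cG_a$ equal a graph that is not $(R+1)$-connected. Then some placement with $L=2$ and $D<N$ is not identifiable.
\end{theorem}
\noindent\emph{Proof:} See the Appendix.

The lifted matrices $\bZ_i$ have $sL$ unknown entries even when the supports are given. Part (a) reaches $sL$ of order $N^2/R$, so it cannot come from injectivity of the lifted linear system. It also shows that the threshold is the same whether the sources share one GSO or have independent weights.

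\subsection{Graphs without a common topology}

Part (a) follows from a condition that refers only to the given placement. A \emph{region} is a tuple of node sets $(\cC_1,\dots,\cC_K)$. Let $\cF_a$ consist of $\cC_a$ and its neighbors in $\cG_a$, and put
\[
\cC=\textstyle\bigcup_a\cC_a,\qquad \cF=\bigcup_a\cF_a .
\]
We call $\cF$ the \emph{footprint}. The region is \emph{seeded} if $\cC_a\cap\Omega^{(a)}\ne\emptyset$ for some $a$. An \emph{escape system} for the region consists of $R+1$ node-disjoint paths $\cP_0,\dots,\cP_R$ within $\cM$, all ending outside $\cC$, such that:
\begin{itemize}
\item for $i\ge1$, the path $\cP_i$ starts at a node $r_i\in\Omega_i$;
\item for some $a_0$, the path $\cP_0$ starts at a node $r_0\in\cF_{a_0}$ and lies in $\cG_{a_0}$;
\item a path that visits $\Omega^{(a)}$ before its last node lies in $\cG_a$.
\end{itemize}

\begin{theorem}\label{T:escape}
Assume (AS1) and (AS2). If every seeded region with $|\cF\cap\cM|\le D$ has an escape system, then the conclusions of Theorem~\ref{T:main}(a) hold.
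\end{theorem}
\noindent\emph{Proof:} See the Appendix.

The proof applies \eqref{E:division} to the difference of two solutions and studies the region on which the quotients are nonzero. Each observed node of its footprint costs the second solution one degree of freedom, so there are at most $D$ such nodes. An escape system is then available. Of its paths, $R$ account for the unknown filters, and the last one detects a change in a single weight that the second solution could not absorb.

\section{Blind Demixing on One Graph}\label{S:single}

Throughout this section $K=1$ and $\cM=\cN$.

\subsection{The number of separable sources}

With one GSO the data depend on the $\bZ_i$ only through their sum. This is the ambiguity that \cite{source} resolves with orthogonality and a singular value decomposition. Theorem~\ref{T:main} shows that the rank-one and sparsity constraints already remove it, and it gives an exact criterion.

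\begin{corollary}\label{C:single}
For a graph $\cG$ with $N>3R$ nodes, the following are equivalent.

(i) For every $L\ge2$, every placement with $D<N$ is identifiable.

(ii) For $L=2$, every placement with $D<N$ is identifiable.

(iii) The graph $\cG$ is $(R+1)$-connected.
\end{corollary}
\begin{myproof}
Clearly (i) implies (ii). By Theorem~\ref{T:main}(c), (ii) implies (iii). By Theorem~\ref{T:main}(a), (iii) implies (i).
\end{myproof}

\subsection{Diffusion generators}

Heat flow and reversible random walks are governed by $\bDel^{-1}\bL$, where $\bL$ is a weighted Laplacian and $\bDel$ is a diagonal matrix of node capacities. These operators are covered too.

\begin{proposition}\label{P:heat}
Let $\cG$ be $(R+1)$-connected and let $D<N$. With $\bS=\bDel^{-1}\bL$, the solution of \eqref{E:problem} is unique for almost all positive edge weights, positive capacities, amplitudes and taps.
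\end{proposition}
\begin{myproof}
A diagonal similarity of the shift rescales the nodes, and adding $t\bI$ changes the taps by an invertible linear map. Neither affects uniqueness. We may therefore use
$\widetilde\bS=\bDel^{-1/2}\bL\bDel^{-1/2}+t\bI$ for any $t\in\RR$.

Every GSO $\widetilde\bS$ with negative edge weights has this form. Take $t$ to be its least eigenvalue and $\bv$ a positive eigenvector for $t$, which exists by the Perron--Frobenius theorem. Then set $\bDel^{1/2}=\mathrm{diag}(\bv)$ and $\bL=\bDel^{1/2}(\widetilde\bS-t\bI)\bDel^{1/2}$.

Hence a nonzero polynomial in the free entries of $\widetilde\bS$ is a nonzero analytic function of $(\bL,\bDel,t)$, and it vanishes only on a null set. So (AS2) holds for the transformed problem almost everywhere, and Theorem~\ref{T:main}(a) applies.
\end{myproof}

\section{Illustrative Examples}\label{S:examples}

The examples are exact consequences of the theory. No simulations are involved.

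\noindent\textbf{Lattices and random graphs.} In the sense of Corollary~\ref{C:single}, a long cycle supports exactly one source and a large two-dimensional torus exactly three. For fixed $d\ge3$, a random $d$-regular graph is $d$-connected with probability tending to one \cite{bollobas}, so it supports exactly $d-1$ sources. For fixed $R$ and an Erd\H{o}s--R\'enyi graph with edge probability $(\log N+R\log\log N+c_N)/N$, the threshold for $(R+1)$-connectivity \cite{bollobas} applies. Property (i) then has limiting probability one if $c_N\to\infty$, and zero if $c_N\to-\infty$.

\noindent\textbf{Graph similarity can help.} Split $\cN$ into sets $\cA_1,\cA_2,\cA_3$ of $n\ge3$ nodes. For $i=1,2$, let $\cG_i$ be the complete graph without the edges between $\cA_i$ and $\cA_3$. Each $\cG_i$ is $n$-connected. Let source $i$ diffuse on $\cG_i$, with $\Omega_i=\cA_i$ and $L=2$. Then $D=2n+2<N$, but the mixture has at most $2n$ nonzero entries, so the placement is not identifiable. If both sources use $\cG_1$, it is identifiable by Theorem~\ref{T:main}. Connectivity of each graph separately therefore cannot replace (AS3).

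\noindent\textbf{Unrelated graphs.} Let $\cM=\cN$ and $N\ge D+R+1$. Suppose that, in each graph, any two nodes are joined by more than $s+(R+1)(\ell+1)$ internally disjoint paths with at most $\ell$ edges. A seeded region with $|\cF|\le D$ leaves at least $R+1$ nodes outside $\cC$, and $\cF$ contains a node $r_0$ that is not a seed. Choose any $r_i\in\Omega_i$. Use one-node paths for the starting nodes outside $\cC$, and give the others distinct unused endpoints outside $\cC$. The paths can then be routed one at a time, with interiors avoiding the seeds and all nodes already used or reserved. Thus Theorem~\ref{T:escape} applies without any common edge.

\noindent\textbf{The role of genericity.} The unweighted complete graph has two distinct eigenvalues, so no filter with $L\ge3$ is identifiable on it. With zero diagonal, every GSO of the $k$-connected bipartite graph $K_{k,n}$, $n\ge k$, has rank at most $2k$. This rules out $L\ge2k+2$. Finally, for any GSO, the input $(\bS-\zeta\bI)\be_v$ with filter $z-\zeta'$ has the same output as the input $(\bS-\zeta'\bI)\be_v$ with filter $z-\zeta$. So uniqueness cannot hold for all signals.

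\section{Conclusions}

For generic weights and disjoint supports, blind demixing of $R$ graph signals is well posed up to the parameter count, for every placement, exactly on $(R+1)$-connected graphs (when $N>3R$). Unknown supports and a shared graph do not lower the threshold.

These results concern uniqueness and stability. They do not provide an efficient algorithm at the threshold, and the constants in \eqref{E:stable} are not quantified. They also do not cover overlapping true supports, distinct GSOs with some weights tied together, or combinatorial Laplacians with unit capacities.

\appendix

\subsection{Proof of Theorem~\ref{T:escape}}

We first bound footprints (Lemma~\ref{L:footprint}) and then prove two linear statements (Lemmas~\ref{L:unseeded} and~\ref{L:paths}). Uniqueness and stability follow from them.

Rescale each source so that $h_i$ is monic of degree $L-1$. Let $\bth\in\RR^D$ list the amplitudes and the remaining taps. Write $\bS$ for the list of the free entries of all the GSOs, and $Q$ for their number. By (AS2), the $Q+D$ numbers $(\bS,\bth)$ are algebraically independent over $\QQ$.

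Let $\bq=(\bq_1,\dots,\bq_K)$ be a tuple of real polynomial vectors of degree at most $L-1$, and divide:
\begin{equation}\label{E:div_a}
\bq_a=(z\bI-\bS_a)\,\bg_a+\bdel_a .
\end{equation}
The tuple is \emph{silent} if $\sum_a\bdel_a$ vanishes on $\cM$. Its \emph{region} is given by the supports $\cC_a$ of the quotients $\bg_a$.

A \emph{site} is a pair $(a,u)$. Its neighbors are the sites $(a,w)$ with $w$ adjacent to $u$ in $\cG_a$. With $d_{au}=[\bS_a]_{uu}$, row $u$ of \eqref{E:div_a} reads
\begin{equation}\label{E:site}
(z-d_{au})\,g_{au}+\delta_{au}=f_{au}:=q_{au}+\sum_{w\ne u}[\bS_a]_{uw}\,g_{aw}.
\end{equation}
The \emph{level} of a site is $\deg g_{au}$, with $\deg0=-\infty$. The site is \emph{active} if $g_{au}\neq0$, and then $c_{au}\ne0$ denotes the leading coefficient of $g_{au}$.

We use the following standard facts \cite[Chs.~VIII and~XII]{lang}. A non-archimedean absolute value on a field extends to any finite extension. For a finitely generated extension $\EE/\KK$ in characteristic zero, every derivation of $\KK$ extends to $\EE$. Moreover, $\EE$ is algebraic over $\KK$ if the only derivation of $\EE$ that vanishes on $\KK$ is zero.

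\subsubsection{The footprint bound}

\begin{lemma}\label{L:footprint}
Let the $Q$ free entries be algebraically independent over a field $\KK_0\subset\RR$. Let $\bq$ be a silent tuple whose coefficients lie in a field $\KK_1$ generated over $\KK_0$ by $t$ real numbers. Then $|\cF\cap\cM|\le t$.
\end{lemma}

\begin{myproof}
\emph{Step 1: Marking entries.} Call an active site \emph{steep} if the level of some neighbor exceeds its own by at least two. Mark free entries by three rules.
\begin{itemize}
\item Each steep site marks the edge to one of its neighbors of highest level.
\item Each node $u\in(\cF\setminus\cC)\cap\cM$ marks one edge, leading to a site of highest level among the neighbors of all $K$ sites $(a,u)$. That site is active because $u\in\cF\setminus\cC$.
\item Each node $u\in\cC\cap\cM$ marks $d_{au}$ for one active site $(a,u)$.
\end{itemize}
A marked edge joins sites whose levels differ by at least two, and it is marked from its lower end. So no edge is marked twice.

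Let $\KK$ be generated over $\KK_1$ by the unmarked free entries and by the leading coefficients of the steep sites. Each steep site removes one generator and adds one. Hence $\KK$ is generated over $\KK_0$ by $t+Q-|\cF\cap\cM|$ numbers. We show that every marked entry is algebraic over $\KK$. Comparing transcendence degrees over $\KK_0$ then gives $Q\le t+Q-|\cF\cap\cM|$, as required.

\emph{Step 2: Leading coefficients and edge weights lie in $\KK$.} Let $(a,u)$ be active and not steep, with level $m$. The coefficient of $z^{m+1}$ in \eqref{E:site} gives
\[
c_{au}=[q_{au}]_{m+1}+\sum_{w:\ \deg g_{aw}=m+1}[\bS_a]_{uw}\,c_{aw}.
\]
These edges are unmarked, since the levels of their ends differ by one. By descending induction on the level, every $c_{au}$ lies in $\KK$.

Now let $(a,u)$ be steep, and let $m$ be the highest level among its neighbors. The left side of \eqref{E:site} has degree less than $m$, so
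\begin{equation}\label{E:cancel}
0=[q_{au}]_{m}+\sum_{w:\ \deg g_{aw}=m}[\bS_a]_{uw}\,c_{aw}.
\end{equation}
The site $(a,u)$ is the lower end of every edge in this sum, so exactly one of these edges is marked. Its coefficient $c_{aw}$ is nonzero, and therefore its weight lies in $\KK$.

For $u\in(\cF\setminus\cC)\cap\cM$, all the $g_{au}$ vanish and $\sum_a\delta_{au}=0$. Hence $\sum_af_{au}=0$. Let $m$ be the highest level among the neighbors of the sites $(a,u)$. The coefficient of $z^m$ gives the sum of \eqref{E:cancel} over $a$. Again exactly one edge in it is marked, so that weight lies in $\KK$.

\emph{Step 3: Marked diagonal entries are algebraic over $\KK$.} Suppose that a marked diagonal entry $d$ is transcendental over $\KK$. Complete it to a transcendence basis of $\KK(\bS)$ over $\KK$. On the resulting rational function field take the absolute value $2^{\deg_d(\cdot)}$, and extend it to $\KK(\bS)$. We obtain a non-archimedean absolute value $|\cdot|$ that equals $1$ on $\KK\setminus\{0\}$ and has $|d|>1$.

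For $\rho\ge1$, use the Gauss norm
\[
\textstyle\big|\sum_l\phi_lz^l\big|_\rho=\max_l|\phi_l|\rho^l .
\]
It is multiplicative and ultrametric, and it is nondecreasing in $\rho$. We prove by descending induction on $m\ge0$ that every site of level $m$ satisfies
\begin{equation}\label{E:bounded}
|g_{au}|_1\le1\quad\text{and}\quad|d_{au}|\le1 .
\end{equation}
This contradicts $|d|>1$, because $d$ belongs to an active site.

Assume \eqref{E:bounded} for all levels above $m$. Call a site \emph{low} if its level is at most $m$. Fix $\rho>1$, and let $\Gamma$ be the largest value of $|g_{au}|_\rho$ over low sites, or $0$ if there are none. By Step 2, $|f_{au}|_1\le\max\{1,\Gamma\}$ at every site.

If $d_{au}$ is unmarked, then $|d_{au}|\le1$. Since $\delta_{au}=f_{au}(d_{au})$, it follows that
\begin{equation}\label{E:delta}
|\delta_{au}|\le\max\{1,\Gamma\}.
\end{equation}
If $d_{au}$ is marked, then $u\in\cM$ and $\delta_{au}=-\sum_{b\ne a}\delta_{bu}$, where every $d_{bu}$ is unmarked. So \eqref{E:delta} holds at all sites.

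At a low site write $f_{au}=f^{\rm lo}+f^{\rm hi}$, where $f^{\rm lo}$ collects the terms from low neighbors. Then $|f^{\rm lo}|_\rho\le\Gamma$, and $|f^{\rm hi}|_1\le1$ by the induction hypothesis. Moreover,
\[
f^{\rm hi}=(z-d_{au})g_{au}+\delta_{au}-f^{\rm lo}
\]
has degree at most $m+1$. Hence $|f^{\rm hi}|_\rho\le\rho^{m+1}$, and \eqref{E:site} yields
\begin{equation}\label{E:max}
\max\{\rho,|d_{au}|\}\;|g_{au}|_\rho\le\max\{\rho^{m+1},\Gamma\}.
\end{equation}
Maximizing over low sites gives $\rho\Gamma\le\max\{\rho^{m+1},\Gamma\}$, so $\Gamma\le\rho^m$.

A site of level exactly $m$ has $|c_{au}|=1$ by Step 2, and thus $|g_{au}|_\rho\ge\rho^m$. Now \eqref{E:max} gives $|d_{au}|\le\rho$. Also $|g_{au}|_1\le\Gamma\le\rho^m$. Letting $\rho\downarrow1$ proves \eqref{E:bounded}.
\end{myproof}

\subsubsection{Two linear conditions}

\begin{lemma}\label{L:unseeded}
Let $\bq$ be silent, with each $\bq_a$ supported on $\Omega^{(a)}$. If its region is not seeded, then $\bq=0$.
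\end{lemma}
\begin{myproof}
Suppose that some site is active, and take one, $(a,u)$, of highest level $m$. Then $u\notin\Omega^{(a)}$, so $q_{au}=0$. The left side of \eqref{E:site} has degree $m+1$ and the right side has degree at most $m$, which is impossible. So $\bq_a=\bdel_a$ for all $a$. These vectors have disjoint supports inside $\cM$, and their sum vanishes on $\cM$. Hence they are all zero.
\end{myproof}

\begin{lemma}\label{L:paths}
Fix a region with an escape system. Consider tuples of the form
\begin{equation}\label{E:tangent}
\bq_a=\sum_{i:\,a(i)=a}\big(\bxi_i\,h_i+\bx_i\,\eta_i\big)+\mathbf 1_{\{a=a_0\}}\,\be_{r_0}\gamma ,
\end{equation}
where $\bxi_i\in\RR^N$ is supported on $\Omega_i$, and $\eta_i,\gamma$ are polynomials of degree at most $L-2$. If such a tuple is silent and all its quotients vanish outside $\cC$, then all the $\bxi_i$, all the $\eta_i$ and $\gamma$ are zero. This remains true if $\bth$ is replaced by the point $\bth^0$ at which $\bx_i=\be_{r_i}$ and $h_i=z^{L-1}$.
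\end{lemma}
\begin{myproof}
The hypotheses form a homogeneous linear system in $(\bxi,\eta,\gamma)$. Its coefficients are integer polynomials in $(\bS,\bth)$. By algebraic independence, both claims follow once the system has full column rank at $\bth^0$ for one choice of GSOs.

Let $\bS_a$ be the sum of the adjacency matrices of those escape paths that lie in $\cG_a$, plus a unit diagonal entry at each node that is on no path. At a seed $v\in\Omega_i$ that is on no path, silence gives $[\bxi_i]_v=0$.

Fix a path $\cP=(v_0,\dots,v_n)$. Suppose that it does not lie in $\cG_b$, so that $n\ge1$. The rows of $\bS_b$ indexed by $\cP$ are zero, and thus $q_{bv}=zg_{bv}+\delta_{bv}$ on $\cP$. By the definition of an escape system, $q_{bv_j}=0$ for $j<n$. The entry $q_{bv_n}$ is a scalar multiple of $z^{L-1}$, and it is constant because $g_{bv_n}=0$. So it is zero too. Therefore $\bq_b$, $\bg_b$ and $\bdel_b$ all vanish on $\cP$.

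Put $g_j=\sum_ag_{av_j}$ and $q_j=\sum_aq_{av_j}$, with $g_{-1}=g_{n+1}=0$. Summing \eqref{E:site} over $a$ and using $\cP\subseteq\cM$ gives
\[
zg_j-g_{j-1}-g_{j+1}=q_j,\qquad0\le j\le n .
\]
We have $g_n=0$ because $v_n\notin\cC$. For $j\ge1$, $q_j$ is a scalar multiple of $z^{L-1}$, while $\deg g_{j-1}\le L-2$. So $g_j=g_{j+1}=0$ forces $g_{j-1}=0$. By descending induction all the $g_j$ vanish, and then so do all the $q_j$.

This shows that the $\bxi_i$ vanish at $v_1,\dots,v_n$. Finally, $q_0$ is the sum of $z^{L-1}\sum_i[\bxi_i]_{v_0}$ and a polynomial of lower degree, which is $\eta_i$ on $\cP_i$ and $\gamma$ on $\cP_0$. Both terms must vanish.
\end{myproof}

\subsubsection{Uniqueness}

Take any solution of \eqref{E:problem}. If some $h_i'$ is zero, replace that source by $\bx_i'=0$ and $h_i'=1$. Rescale so that one tap of each $h_i'$ equals one. The solution is then described by a list $\bth'$ of at most $D$ real numbers. Define
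\[
\bp_a=\sum_{i:\,a(i)=a}\bx_ih_i,\qquad \bp_a'=\sum_{i:\,a(i)=a}\bx_i'h_i' .
\]
The tuple $\bq_a=\bp_a-\bp_a'$ is silent. By Lemma~\ref{L:footprint} with $\KK_0=\QQ(\bth)$, its footprint satisfies $|\cF\cap\cM|\le D$.

\emph{The region is not seeded.} Suppose that it is seeded, so that it has an escape system. Let $\EE=\QQ(\bS,\bth,\bth')\subset\RR$, and let $\partial$ be any derivation of $\EE$ with $\partial\bth'=0$. Applying it to the coefficients in \eqref{E:div_a} gives
\begin{equation}\label{E:derive}
\partial\bp_a+(\partial\bS_a)\,\bg_a=(z\bI-\bS_a)\,\partial\bg_a+\partial\bdel_a .
\end{equation}
Since $\partial0=0$, the left sides form a silent tuple whose quotients $\partial\bg_a$ vanish outside $\cC$. The term $\partial\bp_a$ is the sum in \eqref{E:tangent} with $\bxi_i=\partial\bx_i$ and $\eta_i=\partial h_i$. Here $\deg\eta_i\le L-2$ because $h_i$ is monic.

If also $\partial\bS=0$, then Lemma~\ref{L:paths} with $\gamma=0$ gives $\partial\bth=0$, so $\partial=0$. Therefore $\EE$ is algebraic over $\QQ(\bS,\bth')$. The field $\EE$ has transcendence degree at least $Q+D$, and the list $(\bS,\bth')$ has at most $Q+D$ members. So this list is algebraically independent. The partial derivative with respect to any one free entry thus extends to a derivation of $\EE$ with $\partial\bth'=0$.

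If $r_0\in\cC_{a_0}$, let $w=r_0$. Otherwise let $w\in\cC_{a_0}$ be a neighbor of $r_0$ in $\cG_{a_0}$, and note that $g_{a_0r_0}=0$. Differentiate with respect to the free entry $[\bS_{a_0}]_{r_0w}$. In both cases
\[
(\partial\bS_{a_0})\,\bg_{a_0}=\be_{r_0}\,g_{a_0w},
\]
and $\partial\bS_a=0$ for $a\ne a_0$. Lemma~\ref{L:paths} applies to \eqref{E:derive} with $\gamma=g_{a_0w}$ and gives $g_{a_0w}=0$. This contradicts $w\in\cC_{a_0}$.

\emph{The solutions coincide.} By \eqref{E:div_a}, the coefficient of $z^{L-1}$ in $\bq_a$ equals the coefficient of $z^{L-2}$ in $\bg_a$. As the region is not seeded, it vanishes on $\Omega^{(a)}$. The same coefficient of $\bp_a$ is nonzero throughout $\Omega^{(a)}$. So $\bp_a'$ is nonzero at every node of $\Omega^{(a)}$.

This uses up the budget $s$. Consequently, $\bp_a'$ is supported on $\Omega^{(a)}$, and each seed belongs to the support of exactly one $\bx_j'$. Lemma~\ref{L:unseeded} now gives $\bp_a=\bp_a'$ for all $a$.

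At a seed $v\in\Omega_i$ we thus have $[\bx_i]_vh_i=[\bx_j']_vh_j'$ for that one index $j$, and $a(j)=a(i)$. No two of the $h_i$ are proportional, by (AS2) and $L\ge2$. Hence the support of each $\bx_j'$ lies in a single $\Omega_i$. The $R$ supports cover all $R$ sets $\Omega_i$, so they match them one to one. It follows that $\bx_j'\bh_j'^{\top}=\bZ_i$ under this matching.

\subsubsection{Stability}

We first show that the Jacobian of $\bth\mapsto\by_\cM$ is injective. A nonzero kernel vector gives a nonzero silent tuple \eqref{E:tangent} with $\gamma=0$. Scale the vector so that one of its $D$ coordinates equals one. Lemma~\ref{L:footprint} then gives
\begin{equation}\label{E:kernel}
|\cF\cap\cM|\le D-1 .
\end{equation}
If the region is seeded, Lemma~\ref{L:paths} shows that the vector is zero. If it is not, Lemma~\ref{L:unseeded} shows that the tuple is zero. Both are contradictions.

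By the Jacobian criterion, there is therefore a set $J\subseteq\cM$ of $D$ nodes such that the entries of $\by_J$ are algebraically independent over $\QQ(\bS)$.

Suppose that \eqref{E:stable} fails for all $C$ and $\epsilon_0$. Then there is a sequence of candidates, the $n$th having residual $\epsilon_n\le1/n$ and error greater than $n\epsilon_n$. Normalize them as above. After passing to a subsequence, they have the same supports and the same unit taps. Their outputs on $J$ are then values of one polynomial map $\Phi(\bth')$ in at most $D$ variables, with coefficients in $\QQ(\bS)$.

For each coordinate $\theta'_j$, the $D+1$ polynomials $(\Phi,\theta_j')$ are algebraically dependent over $\QQ(\bS)$. So they satisfy an identity
\[
\sum_{l=0}^{k}\pi_l(\Phi(\bth'))\,(\theta_j')^l=0,\qquad\pi_k\ne0 .
\]
We have $\pi_k(\by_J)\ne0$, and $\Phi(\bth')\to\by_J$ along the sequence. It follows that $k\ge1$ and that $\theta_j'$ stays bounded.

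A subsequence therefore converges to a solution of \eqref{E:problem}, which is the true one up to a permutation. The limit has $s$ nonzero amplitudes, so the candidates have the true supports. After we permute them and make their filters monic, their parameters converge to $\bth$. Injectivity of the Jacobian now bounds their errors by a constant times $\epsilon_n$, a contradiction. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T:main}}

\subsubsection{Sufficiency}

Assume (AS3). We claim that every seeded region with $|\cF\cap\cM|<M$ has an escape system, for any prescribed nodes $r_i\in\Omega_i$, $i\ge1$.

Let $\cB$ be the set of nodes in $\cM\setminus\cC$ that are adjacent in $\cH$ to a node of $\cC$. Since $\cH$ lies in every $\cG_a$, we have $\cB\subseteq\cF$. In $\cH$, the set $\cB$ separates the nonempty set $\cC\cap\cM$ from the nonempty set $\cM\setminus\cF$. So $|\cB|\ge R+1$.

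Choose $r_0\in\cB\setminus\{r_1,\dots,r_R\}$. By Menger's theorem, any two sets of at least $R+1$ nodes in an $(R+1)$-connected graph are joined by $R+1$ disjoint paths. Applied to $\{r_0,\dots,r_R\}$ and $\cB$ in $\cH$, it gives the escape system. Part (a) now follows from Theorem~\ref{T:escape}.

\subsubsection{Necessity of the count}

If the Jacobian of $\bth\mapsto\by_\cM$ is nowhere injective, then the placement is not identifiable. Indeed, its rank is locally constant almost everywhere, and there the fibers have positive dimension. This settles the case $D>M$.

Let $D=M$. Fix $r_i\in\Omega_i$ and GSOs with algebraically independent free entries. The argument around \eqref{E:kernel} applies at $\bth^0$, because the claim above supplies escape systems whenever $|\cF\cap\cM|\le D-1$. Hence, for every placement with $r_i\in\Omega_i$ and $s$ seeds, the Jacobian at $\bth^0$ is invertible.

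If $s=R$, this says that the linear map from the $RL$ taps to $\by_\cM$ is onto for every placement. A placement that uses a new node then fits the data as well.

If $s>R$, choose a seed $v\notin\{r_1,\dots,r_R\}$. Form a second placement by replacing $v$ with a node of $\cM$ that is not a seed. Such a node exists because $M-s=R(L-1)>0$. At $\bth^0$ the two placements have the same output and invertible Jacobians. By the implicit function theorem, every nearby pair $(\bS,\bth)$ has a solution on the second placement. That solution vanishes at $v$, so it differs from the true one. This proves (b).

\subsubsection{Necessity of connectivity}

Some set of at most $R$ nodes separates two nodes of the graph. Enlarge it to a set $\cB$ of exactly $R$ nodes that still excludes those two. This gives a partition $\cN=\cA\cup\cB\cup\cA'$ with $|\cA|\ge|\cA'|\ge1$ and no edge between $\cA$ and $\cA'$. Since $N>3R$, we have $|\cA|>R$.

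Take $L=2$, and consider placements that partition $\cA$. They have $D=|\cA|+R<N$, and their outputs are supported on the $D$ nodes of $\cA\cup\cB$.

\emph{Case $R\ge2$.} The vector $\by_\cB$ is the product of the amplitudes with an $R\times|\cA|$ matrix that does not depend on $\bth$ and is supported on the edges between $\cB$ and $\cA$. If no matching of these edges covers $\cB$, this matrix has rank less than $R$. The Jacobian is then nowhere injective.

Otherwise, let $r_1b_1,\dots,r_Rb_R$ be such a matching, and pick $v\in\cA\setminus\{r_1,\dots,r_R\}$. Take two placements with $r_i\in\Omega_i$, the first with $v\in\Omega_1$ and the second with $v\in\Omega_2$. Let every GSO be the adjacency matrix of the matching, plus unit diagonal entries at the unmatched nodes.

At $\bth^0$ both placements have the output $\sum_i\be_{b_i}$, and both Jacobians are permutation matrices on $\cA\cup\cB$. So every nearby instance of the first placement has a solution on the second. In that solution no input is nonzero at both $r_1$ and $v$, so it differs from the true one.

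\emph{Case $R=1$.} If the graph is disconnected, let $\Omega_1$ instead be a smallest component. Then $D=|\Omega_1|+1<N$, while the output is supported on $\Omega_1$. So the Jacobian is nowhere injective.

If the graph is connected, write $\cB=\{b\}$. Let $\bS_\cA$ be the principal block of the GSO on $\cA$, and let $\bc$ be its column $b$ restricted to $\cA$. We can choose the weights so that $\bc$ is nonzero and is not an eigenvector of $\bS_\cA$. Indeed, either $b$ has two neighbors in $\cA$, or its only neighbor there has a further neighbor in $\cA$.

The function $\varphi(t)=\bc^\top(\bS_\cA-t\bI)^{-1}\bc$ then has at least two poles and a positive derivative elsewhere. So some value $\tau>0$ is attained at two points $t_1\ne t_2$ that are not eigenvalues of $\bS_\cA$. For $k=1,2$, the input $(\bS_\cA-t_k\bI)^{-1}\bc$ on $\cA$ and the filter $z-t_k$ produce $\by_\cA=\bc$ and $y_b=\tau$. Both $t_k$ are simple roots of
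\[
\bc^\top(\bS_\cA-t\bI)^{-1}\by_\cA=y_b .
\]
They persist under small changes of the GSO and of the output, so an open set of instances has two solutions. This proves (c). \hfill$\blacksquare$

\end{document}
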